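# Sharp Controller-Independent Error Bounds for Mean-Field Models of Speed-Limited Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density estimators and controllers for robotic swarms are designed on a Fokker–Planck equation, with the robots treated as independent samples of its solution. Feedback destroys this independence, and we determine how large the resulting error can be. We consider $N$ robots with bounded speed and constant isotropic noise on a torus, a box or a smooth bounded convex domain. An arbitrary causal algorithm selects their velocity field from a class $\mathcal V$. Neither the fields nor the algorithm need be continuous. If the robots start as independent samples of a bounded model density, we prove that the modeling error is at most a constant times the ordinary sampling error plus the Rademacher complexity of $\mathcal V$. The bound is uniform in time and has Gaussian tails. After a fixed initial time, it is the exact order of the worst case for every $\mathcal V$ on the torus, and in a domain whenever a fixed fraction of the complexity lies away from the boundary. For a Lipschitz initial density, it follows that kernel estimates of the density and, in time average, of its gradient are consistent uniformly over all controllers if and only if $\mathcal V$ is a Glivenko–Cantelli class.

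## I. Introduction

A large robotic swarm is more conveniently described by a density than by a list of positions. If the robots follow a common velocity field and are disturbed by independent noise, this density is modeled by a Fokker–Planck partial differential equation (PDE). Estimators and controllers can then be designed on the PDE, whatever the number of robots [2].

This approach has produced density feedback laws [3], [4] and density filters driven by kernel density estimation (KDE) [5]. Zheng, Han and Lin [1] connected the two and asked whether the quality of estimation depends on the controller. Their result is an input-to-state stability (ISS) estimate whose inputs are the difference between the KDE and the PDE solution, and the gradient of this difference. They regard these inputs as small because the robots are approximately independent samples of the PDE solution. In a closed loop, however, the field is computed from those same samples. A field supported in tiny neighborhoods of the robots moves every robot and hardly affects the PDE. It is therefore necessary to know which closed loops the PDE describes, and how accurately.

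Propagation of chaos answers this for a fixed interaction rule with suitable dependence on the empirical measure [6]–[8]. Kalise, Moschen and Pavliotis [9] recently obtained local guarantees over exponentially long horizons for interacting agents under feedback that is linear in finitely many moments. These results do not cover general filters, optimizers or switching rules inside the loop.

The closest work is by Holding [10]. He proved a finite-horizon law of large numbers on $\mathbb R^n$, uniform over Hölder drifts under a space-time entropy condition, and showed that it fails over all bounded drifts. For parabolically $\alpha$-Hölder drifts, his Wasserstein rate is at best $N^{-\alpha/(n+2+2\alpha)}$. His drifts may anticipate the noise, whereas ours are causal. Uniform laws of large numbers against adaptive adversaries have also been studied for discrete sampling problems in learning theory [11], [12].

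In this work, we treat all causal algorithms whose commands lie in an arbitrary bounded class $\mathcal V$. Let $\mu_t$ be the empirical measure and $p_t$ the PDE solution driven by the commands actually issued. Suppose the robots start independently from a bounded $p_0$. On the torus, for $t\ge2$ in diffusive units, our main result is

$$
\sup_{\text{controllers}}\ \mathbb E\sup_{f\in\mathcal F}|\langle\mu_t-p_t,f\rangle|\ \asymp\ \mathfrak R_N(\mathcal F)+\mathfrak R_N(\mathcal V).
$$

Here $\mathcal F$ is any class of observables bounded by one that contains $2n$ fixed trigonometric functions. The quantity $\mathfrak R_N$ is the Rademacher complexity for *independent uniform* samples. The constants depend only on the dimension, the speed limit and the bound on $p_0$. For $\alpha$-Hölder commands with $0<\alpha<1$ and $n\ge2$, this gives the exact Wasserstein rate $N^{-\alpha/n}$, uniformly in time and with no time regularity.

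The contribution has three parts. First, we prove the upper bound, also in boxes and smooth convex domains, as an ISS estimate that allows arbitrary initial positions and imperfect execution of commands. Second, we construct a feedback controller that attains it, under one additional condition when there is a boundary. Third, we characterize the classes for which KDE recovers the density and its time-averaged gradient under every controller, and show that feedback can strictly worsen its convergence exponent.

Section II collects preliminaries and Section III formulates the problems. Section IV contains the main results. Section V evaluates them for specific classes of commands.

## II. Preliminaries

### A. Notations

The set $\Omega$ has volume one and is the flat torus $\mathbb R^n/\mathbb Z^n$, an open box, or a bounded convex domain with smooth boundary. Functions are Borel and defined at every point of $\bar\Omega$. We identify densities with measures.

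A *class* is a nonempty, uniformly bounded family of functions or vector fields, every member of which is a pointwise limit of a sequence from one countable subfamily. This convention makes suprema measurable and reduces them to finite subfamilies by monotone convergence.

For a signed measure $\nu$, a class $\mathcal F$ and a random variable $W$, write $\langle\nu,f\rangle=\int f\,d\nu$ and

$$
\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle\nu,f\rangle|,\qquad 
\|\mathcal F\|_\infty=\sup_{f\in\mathcal F}\sup_x|f(x)|,\qquad 
\mathbb E_qW=(\mathbb E|W|^q)^{1/q}.
$$

The total variation norm is $\|\nu\|_{TV}=\sup_{|f|\le1}|\langle\nu,f\rangle|$. For vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|_m$ is the $\ell^m$ norm. Positive constants $c,C$ may change between lines and depend only on the data named in the relevant statement.

### B. The heat kernel

Let $k_a(x,y)$ be the kernel of $P_a=e^{a\Delta}$, with Neumann conditions if there is a boundary. It is smooth, positive and symmetric on $\bar\Omega^2$. We write $P_a\nu=\int k_a(x,\cdot)\,\nu(dx)$. The Li–Yau inequality [13, Thm. 1.1] states that

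$$
\frac{\|\nabla_xk_a\|^2}{k_a}\le\Delta_xk_a+\frac n{2a}k_a. \tag{1}
$$

For a box, it follows by adding the inequalities for intervals. For an integral operator $Q$ with kernel $Q(x,y)$, set

$$
\|Q\|_S=\max\Big\{\sup_x\int|Q(x,y)|\,dy,\ \sup_y\int|Q(x,y)|\,dx\Big\}.
$$

This bounds the operator norm of $Q$ on $L^1$, $L^2$ and $L^\infty$.

**Lemma 1.** For $a,\delta>0$ and $1\le l\le n$,

$$
\|\partial_lP_a\|_S\le\sqrt{n/(2a)},\qquad\|\Delta P_a\|_S\le n/a,\qquad\|P_a-P_{a+\delta}\|_S\le\min\{2,n\delta/a\}.
$$

Moreover, $k_a\le C(\Omega)a^{-n/2}$ for $a\le2$.

*Proof.* The function $\Delta_xk_a=\partial_ak_a$ has zero integral in each variable. Integrating (1) and applying Cauchy–Schwarz gives the first bound. The negative part of $\Delta_xk_a$ is at most $nk_a/(2a)$, which gives the second. Integration in $a$ gives the third. Finally, (1) shows that $a^{n/2}k_a$ is nondecreasing in $a$. ∎

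### C. Rademacher complexity

Let $\epsilon_1,\dots,\epsilon_N$ be independent symmetric signs, independent of everything else. For $Y=(Y^1,\dots,Y^N)$, put $\nu_Y=N^{-1}\sum_i\epsilon_i\delta_{Y^i}$. Define

$$
\mathfrak R_N(\mathcal F)=\mathbb E\|\nu_Z\|_{\mathcal F},\qquad Z^1,\dots,Z^N\text{ independent and uniform on }\Omega.
$$

For a class of vector fields, $\mathfrak R_N$ refers to the class of all their components. A class is *Glivenko–Cantelli* if $\mathfrak R_N\to0$. This is equivalent to the uniform law of large numbers for uniform samples.

We use three standard facts [14]–[16]. Let the $Y^i$ be independent, let $\tilde\nu_Y=N^{-1}\sum_i(\delta_{Y^i}-\operatorname{Law}Y^i)$, and let $q\ge1$.

- **Symmetrization.** We have $\mathbb E_q\|\tilde\nu_Y\|_{\mathcal F}\le2\mathbb E_q\|\nu_Y\|_{\mathcal F}$. For identically distributed $Y^i$, also $\mathbb E\|\nu_Y\|_{\mathcal F}\le2\mathbb E\|\tilde\nu_Y\|_{\mathcal F}+\|\mathcal F\|_\infty N^{-1/2}$.
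- **Concentration.** We have $\mathbb E_q\|\nu_Y\|_{\mathcal F}\le\mathbb E\|\nu_Y\|_{\mathcal F}+C\|\mathcal F\|_\infty\sqrt{q/N}$ with $C$ universal.
- **Contraction.** Multiplying the $\epsilon_i$ by weights in $[-1,1]$ that do not depend on the signs does not increase $\mathbb E\|\nu_Y\|_{\mathcal F}$. Composing a class with a 1-Lipschitz function vanishing at zero at most doubles $\mathfrak R_N$.

**Lemma 2.**

(a) Let $Y$ and $Y'$ have independent coordinates with densities $g_i$ and $g_i'$, where $g_i\le Mg_i'$. Then $\mathbb E\|\nu_Y\|_{\mathcal F}\le M\,\mathbb E\|\nu_{Y'}\|_{\mathcal F}$.

(b) $\mathfrak R_N(Q\mathcal F)\le\|Q\|_S\,\mathfrak R_N(\mathcal F)$.

(c) The class of products satisfies $\mathfrak R_N(\mathcal F\mathcal G)\le4\|\mathcal G\|_\infty\mathfrak R_N(\mathcal F)+4\|\mathcal F\|_\infty\mathfrak R_N(\mathcal G)$.

(d) For $a\le1$, the class $\mathcal B_a=\{P_ag:\|g\|_{L^2}\le1\}$ satisfies $\|\mathcal B_a\|_\infty\le Ca^{-n/4}$ and $\mathfrak R_N(\mathcal B_a)\le Ca^{-n/4}N^{-1/2}$, with $C=C(\Omega)$.

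*Proof.* (a) We use rejection sampling, as in [12]. Keep the $i$-th point of $Y'$ with probability $g_i/(Mg_i')$ evaluated at that point. By contraction, this does not increase the expected norm. The kept points have the law obtained by keeping each $Y^i$ independently with probability $1/M$. Apply Jensen's inequality to these independent selections.

(b) Normalize $\|Q\|_S=1$. Let $r_1(x)=1-\int|Q|\,dy$ and $r_2(y)=1-\int|Q|\,dx$. Then

$$
J=|Q|+\frac{r_1\otimes r_2}{\int r_1}
$$

is a density with uniform marginals, where the last term is omitted if $\int r_1=0$. If $(Z,Z')$ has density $J$, then $Qf(Z)=\mathbb E[(Q/J)(Z,Z')f(Z')\mid Z]$. Apply Jensen's inequality and contraction to $N$ independent pairs.

(c) Normalize both classes to be bounded by one, write $fg=\frac14(f+g)^2-\frac14(f-g)^2$, and use contraction.

(d) We have $|P_ag(x)|^2\le k_{2a}(x,x)$ and $\mathbb E\|P_a\nu_Z\|_{L^2}^2=N^{-1}\int k_{2a}(x,x)\,dx$. Apply Lemma 1. ∎

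## III. Problem formulation

We take the robot model of [1] with a constant positive diffusion coefficient, and choose units in which this coefficient and the volume of $\Omega$ equal one:

$$
dX^i_t=u^i_t\,dt+\sqrt2\,dB^i_t+\boldsymbol n(X_t^i)\,d\ell^i_t,\qquad i=1,\dots,N. \tag{2}
$$

The last term is normal reflection at the boundary. Let $\mu_t=N^{-1}\sum_i\delta_{X^i_t}$. Fix a speed limit $V$ and a class $\mathcal V$ of fields with $\|v(x)\|\le V$. Unless stated otherwise, $\mathcal V$ may depend on $N$.

**Definition 1.** A *closed loop* consists of:

- a filtration $(\mathscr A_t)$ for which $(B^1,\dots,B^N)$ is a standard Brownian motion;
- a command $v_t\in\mathcal V$, progressively measurable jointly with the space variable;
- an adapted solution of (2) with progressively measurable inputs $\|u_t^i\|\le V$;
- a deterministic probability density $p_0$.

Its *mismatch* is $d_t=N^{-1}\sum_i\|u^i_t-v_t(X^i_t)\|$. Given $M_0\ge1$, the loop is *nominal* if $u^i_t=v_t(X^i_t)$ and the $X^i_0$ are independent with density $p_0\le M_0$.

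The command may thus depend in any measurable way on the past of all robots. The mismatch accounts for tracking errors, faulty robots and disagreement between local estimates.

The mean-field model is driven by the issued command and starts from $p_0$:

$$
\partial_tp=\Delta p-\nabla\cdot(v_tp)\ \text{ in }\Omega,\qquad\boldsymbol n\cdot(\nabla p-v_tp)=0\ \text{ on }\partial\Omega. \tag{3}
$$

For each realization of $v$, the reflected diffusion with that drift is weakly well posed by Girsanov's theorem. Its transition kernel defines the solution $\pi_t$ of (3) from any finite signed measure $\pi_r$. By Itô's formula,

$$
\frac d{ds}\langle\pi_s,\psi_s\rangle=\langle\pi_s,(\partial_s+\Delta+v_s\cdot\nabla)\psi_s\rangle \tag{4}
$$

for smooth $\psi$ satisfying the Neumann condition. Consequently,

$$
\langle\pi_t,f\rangle=\langle\pi_r,P_{t-r}f\rangle+\int_r^t\langle\pi_s,v_s\cdot\nabla P_{t-s}f\rangle\,ds, \tag{5}
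$$

first for continuous $f$ and then for all bounded $f$ by a monotone class argument. By Lemma 1, iterating (5) gives a convergent series. Hence $\pi_t$ is a measurable function of $\pi_r$ and the past commands.

**Problem 1 (Modeling error).** Find the order of the largest possible value of $\mathbb E\|\mu_t-p_t\|_{\mathcal F}$.

**Problem 2 (Density estimation).** Determine the classes $\mathcal V$ for which KDE recovers $p$ and $\nabla p$ under every controller.

**Problem 3 (Feedback interconnection).** Transfer an ISS estimate for (3) to the finite swarm (2).

## IV. Main results

### A. An interpolation inequality

To study the swarm at time $t$, we replace each robot at an earlier time $s$ by a sample from a heat kernel centered at its position. These samples are conditionally independent, and they approach the true positions as $s\uparrow t$. We use a kernel slightly wider or narrower than that of the noise, so that (1) absorbs every admissible velocity.

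For $\tau=t-s\in(0,1]$ and a choice of sign, let

$$
a=a_\pm(\tau)=\tau\pm\tfrac13\tau^{3/2},\qquad b=\tfrac12\sqrt\tau,\qquad\kappa=\tfrac12V^2+\tfrac38n.
$$

For $\|u\|\le V$, define

$$
H=(\partial_s+\Delta_x+u\cdot\nabla_x)k_{a_\pm(t-s)}=u\cdot\nabla_xk_a\mp b\Delta_xk_a.
$$

Then $\int H\,dy=0$, and (1) gives

$$
\pm H\le V\|\nabla_xk_a\|-b\frac{\|\nabla_xk_a\|^2}{k_a}+\frac{nb}{2a}k_a
\le\Big(\frac{V^2}{4b}+\frac{nb}{2a}\Big)k_a\le\frac\kappa{\sqrt\tau}k_a. \tag{6}
$$

**Lemma 3.** In every closed loop, for $0<t-r\le1$ and bounded $f\ge0$,

$$
e^{-2\kappa}P_{a_-(t-r)}f(X^i_r)\le\mathbb E[f(X^i_t)\mid\mathscr A_r]\le e^{2\kappa}P_{a_+(t-r)}f(X^i_r).
$$

*Proof.* It suffices to consider continuous $f$. By Itô's formula and (6), the process $e^{\pm2\kappa\sqrt{t-s}}P_{a_\pm(t-s)}f(X^i_s)$ is a supermartingale for the upper sign and a submartingale for the lower sign. Let $s\uparrow t$. ∎

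Lemma 3 also applies to the transition kernel of (3), for each realization of $v$. We will use the following consequences.

- The density of $X_t^i$ is at most $C\min\{t,1\}^{-n/2}$. In a nominal loop, both this density and $p_t$ are at most $CM_0$ for all $t$.
- The unit-time transition density of (3) is at least $c>0$. Hence $p_t\ge c$ for $t\ge1$, and every solution of total mass zero satisfies

$$
\|\pi_{t+1}\|_{TV}\le(1-c)\|\pi_t\|_{TV}. \tag{7}
$$

Now fix $0\le r<t\le r+1$. Let $\pi$ solve (3) on $[r,t]$ from an $\mathscr A_r$-measurable signed measure whose total variation has a deterministic bound. Put $\eta_s=\mu_s-\pi_s$. Given $\mathscr A_s$, draw independent points $Y^i_s$ with densities $k_a(X^i_s,\cdot)$. For a bounded function $f$ with values in a finite-dimensional space, define

$$
S_s=\frac1N\sum_if(Y^i_s)-\langle\pi_s,P_af\rangle,\qquad
\bar S_s=\mathbb E[S_s\mid\mathscr A_s]=\langle\eta_s,P_af\rangle,\qquad S_t=\langle\eta_t,f\rangle,
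$$

$$
R_s=\langle\eta_s,v_s\cdot\nabla P_af\mp b\Delta P_af\rangle+\frac1N\sum_i\big(u^i_s-v_s(X^i_s)\big)\cdot\nabla P_af(X^i_s).
$$

The next lemma is the main step. Its proof resamples one coordinate at a time, a device familiar from self-bounding functions [14].

**Lemma 4 (Interpolation).** Let $\Phi$ be convex and $C^1$. Then $\mathbb E\Phi(S_s)$ is locally absolutely continuous on $[r,t)$ and tends to $\mathbb E\Phi(S_t)$ as $s\uparrow t$. For almost every $s$,

$$
\pm\Big(\frac d{ds}\mathbb E\Phi(S_s)-\mathbb E[\nabla\Phi(S_s)\cdot R_s]\Big)\le\frac\kappa{\sqrt{t-s}}\,\mathbb E[\nabla\Phi(S_s)\cdot(S_s-\bar S_s)]. \tag{8}
$$

The same holds in the *signed case*, where $S_s=\langle\nu_{Y_s},f\rangle$, $S_t=\langle\nu_{X_t},f\rangle$ and $\bar S_s=R_s=0$.

*Proof.* Let $z_s=\langle\pi_s,P_af\rangle$. Then $\mathbb E[\Phi(S_s)\mid\mathscr A_s]=G(s,X_s,z_s)$, where

$$
G(s,x,z)=\int\Phi\Big(\frac1N\sum_if(y_i)-z\Big)\prod_ik_a(x_i,y_i)\,dy.
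$$

For $s<t$, the function $G$ is $C^1$ in $(s,z)$, smooth in $x$, and satisfies the Neumann condition in each $x_i$. By (4),

$$
\dot z_s=\langle\pi_s,v_s\cdot\nabla P_af\mp b\Delta P_af\rangle.
$$

Write $\mathbb E'$ for expectation given $\mathscr A_s$, and drop the index $s$. Let $H_i(y)$ be $H$ evaluated at $x=X^i$ and $u=u^i$. Put $S^{i,y}=S+(f(y)-f(Y^i))/N$. Since the robots have independent noises, Itô's formula gives the drift of $G$ as

$$
\sum_i\mathbb E'\int\Phi(S^{i,y})H_i(y)\,dy-\mathbb E'[\nabla\Phi(S)]\cdot\dot z. \tag{9}
$$

By convexity,

$$
D_i(y):=\Phi(S^{i,y})-\Phi(S)-\frac1N\nabla\Phi(S)\cdot\big(f(y)-f(Y^i)\big)\ge0.
$$

We have $\int H_i\,dy=0$ and $N^{-1}\sum_i\int fH_i\,dy-\dot z=R$. Thus (9) equals

$$
\mathbb E'[\nabla\Phi(S)]\cdot R+\sum_i\mathbb E'\int D_iH_i\,dy.
$$

Because $D_i\ge0$, the one-sided bound (6) yields

$$
\pm\int D_iH_i\,dy\le\kappa\tau^{-1/2}\int D_i(y)k_a(X^i,y)\,dy.
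$$

Replacing $Y^i$ by a fresh sample from $k_a(X^i,\cdot)$ leaves the conditional law of $S$ unchanged. The first two terms of $D_i$ therefore cancel in expectation, and

$$
\sum_i\mathbb E'\int D_i(y)k_a(X^i,y)\,dy=\mathbb E'[\nabla\Phi(S)\cdot(S-\bar S)].
$$

Taking expectations proves (8).

As $s\uparrow t$, we have $Y^i_s\to X^i_t$ in probability, and these variables have uniformly bounded densities by Lemma 3. Approximating $f$ in $L^1$ by continuous functions gives $f(Y^i_s)\to f(X^i_t)$ in mean. Also, $z_s\to\langle\pi_t,f\rangle$ by (5) and the bound $\|P_a-P_\tau\|_S\le C\sqrt\tau$. Since $S_s$ is bounded, $\mathbb E\Phi(S_s)\to\mathbb E\Phi(S_t)$.

For the signed case, repeat the proof with $z=0$, with $(Y^i,\epsilon_i)$ in place of $Y^i$, and with $\epsilon f(y)$ in place of $f(y)$. Each integral over $y$ now includes an average over its sign, so $\bar S$ and $R$ vanish. ∎

Take the upper sign and $\Phi(z)=|z|_m^q$, with $q\ge2$ and $1<m<\infty$. Let $\varphi(s)=\mathbb E_q|S_s|_m$. Jensen's inequality gives $\mathbb E_q|S_s-\bar S_s|_m\le2\varphi(s)$. By (8) and Hölder's inequality,

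$$
(\varphi^q)'\le q\varphi^{q-1}\big(2\kappa\tau^{-1/2}\varphi+\mathbb E_q|R_s|_m\big).
$$

Apply Gronwall's inequality to $(\varphi^q+\varepsilon)^{1/q}$, then let $\varepsilon\to0$ and $m\to\infty$. We obtain

$$
\mathbb E_q|S_t|_\infty\le e^{4\kappa}\Big(\mathbb E_q|S_r|_\infty+\int_r^t\mathbb E_q|R_s|_\infty\,ds\Big). \tag{10}
$$

The constant is independent of $N$, $q$ and the number of components of $f$. We may therefore let these components run through any class.

**Lemma 5.** Let $s\ge1$, or let $s=0$ in a nominal loop. For any $a>0$, draw $Y^i$ independently from $k_a(X^i_s,\cdot)$ given $\mathscr A_s$. Then, for every class $\mathcal G$ and $q\ge2$,

$$
\mathbb E_q\Big\|\frac1N\sum_i\delta_{Y^i}-P_a\mu_s\Big\|_{\mathcal G}\le C\big(\mathfrak R_N(\mathcal G)+\|\mathcal G\|_\infty\sqrt{q/N}\big).
$$

The constant depends on $\Omega,V$, and also on $M_0$ if $s=0$.

*Proof.* By conditional symmetrization, it suffices to bound $\mathbb E_q\|\nu_Y\|_{\mathcal G}$. If $s=0$, the $Y^i$ are independent with density at most $M_0$, so Lemma 2(a) and concentration apply.

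If $s\ge1$, set all inputs to zero after time $s$. The positions of this modified swarm at time $t=s+a$ have the law of $Y$. Apply the signed case of (10) on $[t-1,t]$. Given $\mathscr A_{t-1}$, the starting samples are independent with densities $k_{4/3}(X^i_{t-1},\cdot)\le C$. Lemma 2(a) and concentration again give the bound. ∎

We also need the complexity of the functions appearing in $R_s$. For fixed $a\in[2\tau/3,4\tau/3]$ and $|b'|\le\sqrt\tau$, let

$$
\mathcal G_\tau=\{v\cdot\nabla P_ag+b'\Delta P_ag:v\in\mathcal V,\ g\in\mathcal G\}.
$$

Lemma 1 and Lemma 2(b),(c) give

$$
\|\mathcal G_\tau\|_\infty\le\frac C{\sqrt\tau}\|\mathcal G\|_\infty,\qquad
\mathfrak R_N(\mathcal G_\tau)\le\frac C{\sqrt\tau}\big(\mathfrak R_N(\mathcal G)+\|\mathcal G\|_\infty\mathfrak R_N(\mathcal V)\big). \tag{11}
$$

### B. Stability of the modeling error

**Theorem 1 (Upper bound).** There are $C,\lambda>0$, depending only on $\Omega$ and $V$, with the following property. For every closed loop, every class with $\|\mathcal F\|_\infty\le1$, and all $q\ge2$ and $T\ge0$,

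$$
\mathbb E_q\|\mu_T-p_T\|_{\mathcal F}\le C\Big(e^{-\lambda T}+\mathfrak R_N(\mathcal F)+\mathfrak R_N(\mathcal V)+\sqrt{\frac qN}+\sup_{s\le T}\mathbb E_qd_s\Big). \tag{12}
$$

For a nominal loop, the first and last terms can be omitted, with $C$ depending also on $M_0$.

*Proof.* Let $\rho$ be the sum of the last four terms in parentheses in (12). All times below are at most $T$. For a class $\mathcal G$ and a random signed measure $\eta$, define

$$
[\mathcal G]=\|\mathcal G\|_\infty+\rho^{-1}\mathfrak R_N(\mathcal G),\qquad
\mathcal N(\eta)=\sup_{[\mathcal G]\le1}\mathbb E_q\|\eta\|_{\mathcal G}.
$$

Then $[\mathcal F]\le2$ and $\mathcal N(\eta)\le\mathbb E_q\|\eta\|_{TV}$. By Lemma 2(b), $\mathcal N(Q\eta)\le\|Q\|_S\,\mathcal N(\eta)$ for symmetric kernels.

Put $j_0=0$ for the nominal statement and $j_0=1$ for the general one. The general statement is trivial for $T<1$, so assume $T\ge j_0$.

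*Step 1: One time interval.* Let $j\ge j_0$ be an integer. Let $\pi$ solve (3) from time $j$ as in Lemma 4, and put $\eta=\mu-\pi$. Apply (10) on $[j,j+\tau]$ to a class with $[\mathcal G]\le1$. Lemma 5 bounds the contribution of $S_j-\bar S_j$ by $C\rho$. Lemma 1 gives the same bound for the integrated mismatch term. The remaining part of $R_s$ is controlled by (11). Therefore

$$
\mathcal N(\eta_{j+\tau})\le C\rho+C\mathcal N(P_{a_+(\tau)}\eta_j)+C\int_0^\tau\frac{\mathcal N(\eta_{j+s})}{\sqrt{\tau-s}}\,ds, \tag{13}
$$

where the integral may be read as an upper integral.

Suppose that $\mathcal N(P_a\eta_j)\le Aa^{-\vartheta}$ for all $a>0$, with $\vartheta\in\{0,1/2\}$. For $\omega>0$, the quantity

$$
W=\sup_{0<\tau\le1}e^{-\omega\tau}\tau^\vartheta\mathcal N(\eta_{j+\tau})
$$

is finite. Using $e^{-x}\le x^{-1/4}$ in (13) gives $W\le C(\rho+A)+C\omega^{-1/4}W$. Choosing $\omega$ large, we conclude that

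$$
\mathcal N(\eta_{j+\tau})\le C(\rho+A)\tau^{-\vartheta},\qquad0<\tau\le1. \tag{14}
$$

*Step 2: An auxiliary filter.* Iterating (14) directly would give exponential growth. We instead compare $\mu$ with a filter that is corrected by smoothed measurements, in the spirit of [5], [17]. This filter is used only in the proof.

Start from $\pi_{j_0-}=p_{j_0}$. At each integer $j\ge j_0$, set

$$
\pi_j=\pi_{j-}+P_\delta(\mu_j-\pi_{j-}),
$$

and let $\pi$ solve (3) between integers. Its total variation has a deterministic bound on each finite interval. Put $A_j=\mathcal N(\eta_{j-})$. Since $P_a\eta_j=(P_a-P_{a+\delta})\eta_{j-}$, Lemma 1 gives

$$
\mathcal N(P_a\eta_j)\le\min\{2,\sqrt{2n\delta/a}\}\,A_j.
$$

Also, $\mathcal N(\eta_j)\le2A_j$. Applying (14) with both values of $\vartheta$ yields

$$
\sup_{j\le t<j+1}\mathcal N(\eta_t)\le C(\rho+A_j),\qquad A_{j+1}\le C\rho+C\sqrt\delta\,A_j. \tag{15}
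$$

The constants do not depend on $\delta$. Fix $\delta\le1$ so that $C\sqrt\delta\le1/2$. Then

$$
A_j\le C\rho+2^{-(j-j_0)}A_{j_0}. \tag{16}
$$

*Step 3: Removing the filter.* The difference $\zeta=\pi-p$ has mass zero, solves (3) between integers, and jumps by $P_\delta\eta_{j-}$ at time $j$. Since $\rho\ge N^{-1/2}$ and $\delta$ is fixed, Lemma 2(d) gives $[\mathcal B_\delta]\le C$. Hence

$$
\mathbb E_q\|P_\delta\eta_{j-}\|_{TV}\le\mathbb E_q\|\eta_{j-}\|_{\mathcal B_\delta}\le CA_j.
$$

Thus $\mathbb E_q\|\zeta_{j_0}\|_{TV}\le CA_{j_0}$, and (7) gives

$$
\mathbb E_q\|\zeta_{j+1}\|_{TV}\le(1-c)\,\mathbb E_q\|\zeta_j\|_{TV}+CA_{j+1}.
$$

The total variation of $\zeta$ does not increase between integers. Combining this with (15), (16) and $\mu-p=\eta+\zeta$, we obtain

$$
\mathcal N(\mu_T-p_T)\le C(\rho+e^{-\lambda T}A_{j_0}).
$$

In general, $A_{j_0}\le2$. In a nominal loop, symmetrization, concentration and Lemma 2(a) give $A_0\le C\rho$. This proves both statements. ∎

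**Remark 1.** The constant does not depend on $q$. For a nominal loop and each $T$, Markov's inequality shows that the error exceeds $C(\mathfrak R_N(\mathcal F)+\mathfrak R_N(\mathcal V)+\sqrt{q/N})$ with probability at most $e^{-q}$.

### C. A controller that attains the bound

Let $K\subset\Omega$ be nonempty and compact. Fix a finite family $\mathcal F_K$ of smooth functions with compact support in $\Omega$, satisfying $|\phi|\le1$ and $\|\nabla\phi\|\le1$, whose gradients span $\mathbb R^n$ at each point of $K$. In a domain, one can use multiples of cut-off coordinate functions. On the torus, we take $K=\Omega$ and the functions $\sin(2\pi x_l)/2\pi$ and $\cos(2\pi x_l)/2\pi$.

For some $\chi\in(0,1]$, we assume

$$
\mathfrak R_N(\mathbf 1_K\mathcal V)\ge\chi\,\mathfrak R_N(\mathcal V). \tag{17}
$$

On the torus, this always holds with $\chi=1$.

**Theorem 2 (Lower bound).** There are $c,L>0$, depending only on $\Omega,V,M_0,K,\mathcal F_K,\chi$, with the following property. Suppose that (17) holds and $\mathfrak R_N(\mathcal V)\ge L/\sqrt N$. For every $p_0\le M_0$ and $t\ge2$, there are a nominal loop and $\phi\in\mathcal F_K$ such that

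$$
|\mathbb E\langle\mu_t-p_t,\phi\rangle|\ge c\,\mathfrak R_N(\mathcal V).
$$

The controller uses finitely many fields and switches only at finitely many deterministic times.

*Proof.* Write $\rho=\mathfrak R_N(\mathcal V)$ and $\xi=\mu-p$, and take $L\ge1$. By Theorem 1, every nominal loop and every class $\mathcal H$ satisfy

$$
\mathbb E\|\xi_s\|_{\mathcal H}\le C\big(\mathfrak R_N(\mathcal H)+\rho\|\mathcal H\|_\infty\big). \tag{18}
$$

*Step 1: The observable.* Fix $v^0\in\mathcal V$. On $K$, each coordinate vector is a combination of the gradients $\nabla\phi$ with bounded Borel coefficients. Contraction and (17) give

$$
\chi\rho\le C\sum_{\phi\in\mathcal F_K}\mathfrak R_N\big(\{(v-v^0)\cdot\nabla\phi:v\in\mathcal V\}\big)+CN^{-1/2}.
$$

For large $L$, we can thus choose $\phi\in\mathcal F_K$ and a finite $\mathcal V'\subset\mathcal V$ containing $v^0$ such that

$$
\mathcal G=\{(v-v^0)\cdot\nabla\phi:v\in\mathcal V'\}
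$$

satisfies $\mathfrak R_N(\mathcal G)\ge c\rho$. We also have $0\in\mathcal G$, $\|\mathcal G\|_\infty\le C$ and, by contraction, $\mathfrak R_N(\mathcal G)\le C\rho$.

*Step 2: Fluctuations persist under feedback.* Let $r=t-\theta$, with $\theta\in(0,1]$ to be chosen. Use the command $v^0$ until time $r$. The $X^i_r$ are then independent with deterministic density $p_r\ge c$.

For $s\in(r,t]$, let $Y$ be an independent sample of size $N$ from $P_{a_-(s-r)}p_r\ge c$. Set

$$
\Gamma_\pm(s)=\mathbb E\max_{g\in\mathcal G}\langle\pm\tilde\nu_Y,g\rangle.
$$

Since $0\in\mathcal G$, symmetrization and Lemma 2(a) give

$$
\Gamma_+(s)+\Gamma_-(s)\ge\mathbb E\|\tilde\nu_Y\|_{\mathcal G}\ge c\rho-CN^{-1/2}.
$$

Increase $L$, and replace $\phi$ by $-\phi$ if necessary. Then

$$
\int_r^t\Gamma_+(s)\,ds\ge c_1\theta\rho, \tag{19}
$$

with $c_1>0$ independent of $\theta$.

Now let the controller after time $r$ be arbitrary. Apply Lemma 4 on $[r,s]$ with the lower sign, $\pi=p$, $f=(g)_{g\in\mathcal G}$ and

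$$
\Phi(z)=m^{-1}\log\sum_ge^{mz_g}.
$$

This function has $|\nabla\Phi|_1=1$. At time $s-\tau$, Lemma 5 gives $\mathbb E|S-\bar S|_\infty\le C\rho$, while (11) and (18) give $\mathbb E|R|_\infty\le C\rho\tau^{-1/2}$. Integrating (8) and letting $m\to\infty$, we obtain

$$
\mathbb E\max_{g\in\mathcal G}\langle\xi_s,g\rangle\ge\Gamma_+(s)-C\sqrt\theta\,\rho. \tag{20}
$$

*Step 3: Turning fluctuations into bias.* Divide $[r,t]$ into intervals of length $\delta$. At each left endpoint $s_l$, select a field $v\in\mathcal V'$ maximizing $\langle\xi_{s_l},(v-v^0)\cdot\nabla\phi\rangle$, and hold it through the interval. Concatenating weak solutions defines a nominal loop. For $s\in[s_l,s_l+\delta)$,

$$
\langle\xi_s,(v_s-v^0)\cdot\nabla\phi\rangle\ge\max_{g\in\mathcal G}\langle\xi_s,g\rangle-2\sum_{g\in\mathcal G}|\langle\xi_s-\xi_{s_l},g\rangle|. \tag{21}
$$

The density bounds after Lemma 3, Itô's formula and (4) give

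$$
\mathbb E|\langle\xi_s-\xi_{s_l},g\rangle|\le C\|g-P_\varepsilon g\|_{L^1}+C_\varepsilon\sqrt\delta
$$

for every $\varepsilon>0$. Hence the expected sum in (21) tends to zero as $\delta\to0$, uniformly in $s$.

Put $g_0=\Delta\phi+v^0\cdot\nabla\phi$. By Itô's formula, (5) holds in expectation for $\mu$, and therefore for $\xi$. Since $\mathbb E\xi_r=0$, estimates (11) and (18) yield

$$
|\mathbb E\langle\xi_s,g_0\rangle|\le\int_r^s\mathbb E|\langle\xi_{s'},v_{s'}\cdot\nabla P_{s-s'}g_0\rangle|\,ds'\le C\sqrt\theta\,\rho.
$$

Combining this with (19)–(21), we have

$$
\begin{aligned}
\mathbb E\langle\xi_t,\phi\rangle
&=\int_r^t\mathbb E\langle\xi_s,g_0+(v_s-v^0)\cdot\nabla\phi\rangle\,ds\\
&\ge\theta\rho\,(c_1-C\sqrt\theta)-o(1)\qquad\text{as }\delta\to0.
\end{aligned}
$$

Choose $\theta$ so that $C\sqrt\theta\le c_1/2$, and then choose $\delta$ small. ∎

For deterministic commands, $\mathbb E\mu_t=p_t$ in a nominal loop. The bias in Theorem 2 is therefore caused entirely by feedback. Together, the two theorems solve Problem 1.

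**Corollary 1 (Worst-case error).** Assume (17), $\mathcal F_K\subset\mathcal F$ and $\|\mathcal F\|_\infty\le1$. For every $p_0\le M_0$, $N\ge1$ and $t\ge2$,

$$
c\big(\mathfrak R_N(\mathcal F)+\mathfrak R_N(\mathcal V)\big)
\le\sup_{\text{nominal loops}}\mathbb E\|\mu_t-p_t\|_{\mathcal F}
\le C\big(\mathfrak R_N(\mathcal F)+\mathfrak R_N(\mathcal V)\big).
$$

The constants depend only on the data in Theorem 2.

*Proof.* Khintchine's inequality, applied to a nonconstant member of $\mathcal F_K$, gives $\mathfrak R_N(\mathcal F)\ge cN^{-1/2}$. The upper bound then follows from Theorem 1.

Under a constant command, the robots are independent with density $p_t\ge c$. By symmetrization and Khintchine's inequality, the supremum is at least $cN^{-1/2}$. By symmetrization and Lemma 2(a), it is also at least $c\mathfrak R_N(\mathcal F)-CN^{-1/2}$. Together these bounds give $c\mathfrak R_N(\mathcal F)$.

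Finally, the lower bound $c\mathfrak R_N(\mathcal V)$ follows from Theorem 2 if $\mathfrak R_N(\mathcal V)\ge L/\sqrt N$, and from the bound $cN^{-1/2}$ otherwise. ∎

### D. Density and gradient estimation

In the rest of this section, loops are nominal and $p_0$ is a fixed Lipschitz density. Constants depend on $\Omega,V,p_0$. For a bandwidth $h\in(0,1]$, define the boundary-corrected Gaussian KDE and its noise by

$$
y_t=P_{h^2}\mu_t,\qquad w_t=y_t-p_t.
$$

The functions $w$ and $\nabla w$ correspond to the two noise inputs of [1].

**Theorem 3 (Estimation under feedback).**

(i) For every nominal loop, $t\ge0$ and $q\ge2$,

$$
\begin{aligned}
\mathbb E_q\|w_t\|_{L^1}&\le C\big(h+(Nh^n)^{-1/2}+\mathfrak R_N(\mathcal V)+\sqrt{q/N}\big),\\
\mathbb E_q\|w_t\|_{L^2}&\le Ch+Ch^{-n/2}\big(\mathfrak R_N(\mathcal V)+\sqrt{q/N}\big).
\end{aligned}
$$

(ii) If $\mathcal V$ does not depend on $N$, the following are equivalent.

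- (a) $\mathcal V$ is Glivenko–Cantelli.
- (b) For some bandwidths $h_N\to0$,
$$
\sup_{\text{nominal loops}}\ \sup_{t\ge0}\ \mathbb E\Big[\|w_t\|_{L^2}^2+\int_t^{t+1}\|\nabla w_s\|_{L^2}^2\,ds\Big]\longrightarrow0.
$$
- (c) For some $h_N\to0$ and some $t\ge2$, $\sup_{\text{nominal loops}}\mathbb E\|w_t\|_{L^1}\to0$.

*Proof.* Write $w=\Xi+e$, where $\Xi=P_{h^2}(\mu-p)$ and $e=(P_{h^2}-I)p$.

(i) Apply Theorem 1 to the classes $\{P_{h^2}g:|g|\le1\}$ and $ch^{n/2}\mathcal B_{h^2}$. By Lemma 2(d), this gives the stated bounds for $\Xi$, without the terms $Ch$. It remains to prove that, for every realization,

$$
\|e_t\|_{L^\infty}\le Ch. \tag{22}
$$

Apply (5) with $r=\max\{t-1,0\}$ and $f=(P_{h^2}-I)g$, where $g$ is bounded. If $t\ge1$, the first term is at most $Ch^2\|g\|_{L^1}$ in absolute value by Lemma 1. If $t<1$, it is at most $Ch\|g\|_{L^1}$. Here we use that $p_0$ is Lipschitz and that $\int\operatorname{dist}(x,y)^2k_a(x,y)\,dy\le2na$, which holds because reflection in a convex domain does not increase the distance from $x$.

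For the integral term, write

$$
\nabla P_\tau f=\nabla P_{\tau/2}(P_{\tau/2+h^2}-P_{\tau/2})g.
$$

Since $p\le C$, Lemma 1 bounds this term by

$$
C\|g\|_{L^1}\int_0^1\tau^{-1/2}\min\{1,h^2/\tau\}\,d\tau\le Ch\|g\|_{L^1}.
$$

This proves (22).

(ii) *(a) implies (b).* Put $\rho_N=\mathfrak R_N(\mathcal V)+N^{-1/2}$ and $h_N=\min\{1,\rho_N^{1/(n+2)}\}$. Part (i) handles $\|w_t\|_{L^2}$. Splitting $P_{h^2}=P_{h^2/2}P_{h^2/2}$ also gives

$$
\mathbb E_2\|\nabla\Xi_t\|_{L^2}\le Ch_N^{-1-n/2}\rho_N\to0.
$$

To treat $\nabla e$, we first show that all possible fluxes $p_tv_t$ lie in one precompact subset of $L^2$. By contraction, the functions $|f-g|$, with $f,g$ components of fields in $\mathcal V$, form a Glivenko–Cantelli class. Thus the $L^1$ distances between components are uniformly approximated, to any accuracy, by their empirical distances on some finite sample. Bounded subsets of a finite-dimensional space are totally bounded, so $\mathcal V$ is totally bounded in $L^1$, and hence in $L^2$.

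By (22), all possible densities $p_t$ lie within $Ch$ of the precompact set $\{P_{h^2}g:|g|\le C\}$, for every $h$. They are therefore precompact in $L^2$. Both factors are uniformly bounded, so the fluxes are precompact as well.

Consequently, the functionals $F_t:\psi\mapsto\int p_tv_t\cdot\nabla\psi\,dx$ lie in a fixed compact set $\mathcal K\subset(H^1)^*$. By (5), $p$ is the energy solution of the heat equation with forcing $F$. Then $e$ is the energy solution with forcing $(P_{h^2}-I)F$. The energy inequality and (22) give

$$
\int_t^{t+1}\|\nabla e_s\|_{L^2}^2\,ds\le Ch^2+\sup_{F\in\mathcal K}\|(P_{h^2}-I)F\|_{(H^1)^*}^2.
$$

The right side tends to zero with $h$, because $P_a$ is a strongly continuous contraction semigroup on $(H^1)^*$. This proves (b), which plainly implies (c).

*(c) implies (a).* Suppose that $\mathfrak R_N(\mathcal V)\ge\varepsilon>0$ along a subsequence. Since

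$$
\mathfrak R_N(\mathcal V)\le\mathfrak R_N(\mathbf 1_K\mathcal V)+V|\Omega\setminus K|,
$$

one compact set $K$ satisfies (17) with $\chi=1/2$ along this subsequence. For large $N$, Theorem 2 gives loops with $\mathbb E\|\mu_t-p_t\|_{\mathcal F_K}\ge c\varepsilon$. But $\|\mu_t-p_t\|_{\mathcal F_K}\le\|w_t\|_{L^1}+Ch_N$, so (c) fails. ∎

### E. Stability of the finite-swarm interconnection

An ISS estimate involves the largest past value of the noise. We can bound this value without knowing the estimator or the controller.

**Theorem 4 (Transfer of ISS).** Consider a nominal loop with Lipschitz $p_0$. Let $T\ge1$ and $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$,

$$
\sup_{t\le T}\|w_t\|_{L^2}\le\bar w:=Ch+Ch^{-n/2}\Big(\mathfrak R_N(\mathcal V)+\sqrt{\frac{\log(T/(h\varepsilon))}N}\Big).
$$

Suppose further that, for a target $p_*$, a function $\beta$ and a nondecreasing $\gamma$, the loop satisfies the pathwise PDE estimate

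$$
\|p_t-p_*\|_{L^2}\le\beta(t)+\gamma\Big(\sup_{s\le t}\|w_s\|_{L^2}\Big).
$$

Then, on the same event, the KDE of the actual robots satisfies

$$
\|y_t-p_*\|_{L^2}\le\beta(t)+\gamma(\bar w)+\bar w\qquad\text{for all }t\le T.
$$

*Proof.* By Itô's formula, $\Xi$ is a continuous $L^2$-valued semimartingale. Lemma 1 and the semigroup property bound its drift by $Ch^{-2-n/2}$ and its quadratic variation rate by $Ch^{-2-n}$.

Divide $[0,T]$ into $J\ge T$ equal intervals. By the Burkholder–Davis–Gundy inequality, the oscillation of $\Xi$ on each interval has fourth moment at most $Ch^{-2n-8}(T/J)^2$. The probability that some oscillation exceeds $h$ is therefore at most $CT^2h^{-2n-12}/J$. Choose $J$ of order $T^2h^{-2n-12}/\varepsilon$ to make this at most $\varepsilon/2$.

At the $J$ left endpoints, use the moment bound for $\Xi$ from Theorem 3 with

$$
q=2+\log(2J/\varepsilon)\le C\log(T/(h\varepsilon)).
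$$

Markov's inequality, a union bound and (22) prove the first claim. The second follows from the triangle inequality. ∎

**Remark 2.** The speed limit is used throughout, and our constants grow at least exponentially with $V$. The feedback law of [1] is covered when its commands are kept within such a limit, for example by saturation. Our gradient result is a time average, so it does not bound the supremum of $\|\nabla w_t\|_{L^2}$ that also appears in [1].

## V. Case studies

We now evaluate the results analytically on the torus, for nominal loops and fixed $V>0$.

**Parametric and switching commands.** Suppose that the components of $\mathcal V$ form a VC-subgraph class of index $D$. Then $\mathfrak R_N(\mathcal V)\le C\sqrt{D/N}$ [16, Secs. 2.6, 2.14]. Examples are bounded subsets of a finite-dimensional space, and fields that jump between two values across a movable hyperplane. Any algorithm for choosing the parameters adds at most $C\sqrt{D/N}$ to the sampling bound, uniformly in time.

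**Grid commands.** Let $\mathcal V$ consist of all fields of speed at most $V$ that are constant on each of $D$ cells of equal volume. Then

$$
\mathfrak R_N(\mathcal V)=\frac VN\sum_{\text{cells }A}\mathbb E\Big|\sum_{i:Z^i\in A}\epsilon_i\Big|\asymp\min\{1,\sqrt{D/N}\}.
$$

By Corollary 1, the worst-case error in smooth observables tends to zero exactly when the number of robots per cell tends to infinity. For $D\le N$, refining the command grid increases the order of this error.

**Hölder commands.** Let $n\ge2$ and $0<\alpha<1$. Let $\mathcal V$ consist of the fields whose speed and $\alpha$-Hölder constant are at most $V$. Then

$$
\mathfrak R_N(\mathcal V)\asymp N^{-\alpha/n}.
$$

The upper bound is the classical chaining estimate for metric entropy of order $\varepsilon^{-n/\alpha}$ [16]. The lower bound follows from symmetrization and the test function $\min\{1,\operatorname{dist}(x,\{Z^i\})^\alpha\}$, which vanishes on the sample and has integral at least $cN^{-\alpha/n}$.

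Bounded Lipschitz functions lie in a multiple of the Hölder ball. Corollary 1 therefore gives the exact worst-case 1-Wasserstein error $N^{-\alpha/n}$ for all $t\ge2$. This class also gives a quantitative answer to the question in [1] of whether estimation performance depends on the controller.

**Proposition 1.** For this Hölder class, let $p_0=1$, $t\ge2$ and $2\alpha(1+\alpha)<n$. For all large $N$,

$$
\inf_{h\le1}\ \sup_{\text{deterministic commands}}\mathbb E\|w_t\|_{L^1}\le CN^{-\frac{1+\alpha}{n+2+2\alpha}},
$$

whereas

$$
\inf_{h\le1}\ \sup_{\text{nominal loops}}\mathbb E\|w_t\|_{L^1}\asymp N^{-\alpha/n}.
$$

The second rate is strictly slower. The constants depend only on $n,\alpha,V$.

*Proof.* Let $[\cdot]_\alpha$ denote the Hölder seminorm. For $\tau\le1$, the Gaussian kernel gives

$$
[\nabla P_\tau g]_\alpha\le C\tau^{-(1+\alpha)/2}\|g\|_{L^\infty},\qquad
\|\nabla P_\tau g\|_{L^\infty}\le C\tau^{(\alpha-1)/2}[g]_\alpha.
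$$

On the torus, (5) reads $p_t=P_{t-r}p_r-\int_r^t\nabla\cdot P_{t-s}(p_sv_s)\,ds$. With $r=\max\{t-1,0\}$, the first estimate bounds $[p_t]_\alpha$ for all times, and hence also $[p_tv_t]_\alpha$. The second estimate then improves (22) to

$$
\|e_t\|_{L^\infty}\le Ch^2+C\int_0^1\tau^{(\alpha-1)/2}\min\{1,h^2/\tau\}\,d\tau\le Ch^{1+\alpha}.
$$

For deterministic commands, independence gives $\mathbb E\|\Xi_t\|_{L^1}\le C(Nh^n)^{-1/2}$. Under feedback, Theorem 1 adds at most $CN^{-\alpha/n}$. Taking $h=N^{-1/(n+2+2\alpha)}$ proves both upper bounds, since the assumption $2\alpha(1+\alpha)<n$ is equivalent to

$$
\frac\alpha n<\frac{1+\alpha}{n+2+2\alpha}.
$$

For the lower bound, each $\phi\in\mathcal F_K$ satisfies

$$
\langle w_t,\phi\rangle=\langle\mu_t-p_t,\phi\rangle-(1-e^{-4\pi^2h^2})\langle\mu_t,\phi\rangle.
$$

If $h^2\le c_2N^{-\alpha/n}$ with $c_2$ small, Theorem 2 gives the claim. It applies for large $N$ because $\alpha/n<1/2$.

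Otherwise, use the constant command $v=c_3\nabla\phi$, with $c_3>0$ small enough that $v\in\mathcal V$. By (4),

$$
\frac d{ds}\langle p_s,\phi\rangle=-4\pi^2\langle p_s,\phi\rangle+c_3\langle p_s,\|\nabla\phi\|^2\rangle.
$$

Since $\langle p_0,\phi\rangle=0$ and $p_s\ge c$ for $s\ge1$, we have $\langle p_t,\phi\rangle\ge c$. As $\mathbb E\mu_t=p_t$, it follows that $|\mathbb E\langle w_t,\phi\rangle|\ge ch^2\ge cN^{-\alpha/n}$. ∎

In two dimensions, the assumption of Proposition 1 holds for every $\alpha<(\sqrt5-1)/2$.

## VI. Conclusion

For noisy first-order robots with bounded speed, we bounded the effect of arbitrary causal feedback on the accuracy of the mean-field model by the Rademacher complexity of the available commands. The bound is uniform in time. It is sharp on the torus, and in boxes and smooth convex domains under condition (17). It also identifies the Glivenko–Cantelli property as the exact condition for controller-independent consistency of KDE. Open directions include the optimal dependence on the speed limit, classes whose complexity concentrates at the boundary, and robots with higher-order dynamics.
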